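# Graph Encoder Embedding with Learned Labels: A Sharp Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem for the one-hot graph encoder embedding assumes that the vertex labels are fixed before the edges are drawn. We extend it to labels that depend on the graph in an arbitrary way, and to graphs whose degrees grow arbitrarily slowly. If the degrees have order $d$ and a fraction $\varepsilon$ of the labels is wrong, the normal approximation over convex sets has error of order at most $d^{-1/2}+\varepsilon^{3/4}\sqrt{\log(e/\varepsilon)}$. Centering at the ground-truth mean adds one explicit bias term. Every term, including the logarithm, is sharp in every nondegenerate stochastic block model. We apply the theorem to the iterative embedding algorithm. For two symmetric blocks, we also determine when the ground-truth limit law can be attained with no labels at all.

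## 1 Introduction

A graph on $n$ vertices is described by its adjacency matrix $\mathbf A$, and a graph embedding replaces each row of $\mathbf A$ by a short vector. The one-hot graph encoder embedding of Shen, Wang and Priebe [1] does so by averaging the row over each of $K$ vertex classes. Their main theorem states that the embedding of a given vertex is asymptotically normal under the stochastic block model (SBM), its degree-corrected version (DC-SBM), and the random dot product graph (RDPG). Shen [2] extended the theorem to weighted graphs and general kernels, and later work uses it to motivate self-training [3]. These limit theorems hold the labels and the model parameters fixed, and they give no rate.

In practice the labels are often learned from the graph being embedded. Each coordinate then averages over a set that was selected by looking at the edges, and it is no longer a sum of independent variables. Work on projection pursuit shows that data-dependent directions can destroy normality [4], [5]. For networks, this dependence has been avoided by leaving out one vertex at a time [6] or by splitting the edges [7]. Abbe and Sandon [8] control the effect of label errors on tests based on the same block counts. Their goal is exact recovery at logarithmic degree, rather than a distributional approximation.

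This paper determines how much learned labels can disturb the normal approximation. Theorem 1 is a Berry–Esseen bound in which the labeling method enters only through its error rate. Theorem 2 gives the matching lower bound. Theorems 3 and 4 treat the embedding without ground-truth labels. To our knowledge, no earlier limit theorem for this embedding allows arbitrary graph-dependent labels with errors. The proofs are collected in the Appendix.

## 2 Method

### Encoder Embedding from Any Label Vector

Let $\mathbf Y\in\{1,\ldots,K\}^n$ be the true labels, with classes $V_k$ of sizes $n_k$. Let $\tau\in\{0,\ldots,K\}^n$ be any label vector, where $0$ means unlabeled, and let $n_k^\tau$ be its class sizes. Following [1], define
$$\mathbf W^\tau(j,k)=1\{\tau_j=k\}/n_k^\tau,\qquad \mathbf Z^\tau=\mathbf A\mathbf W^\tau,$$
with a zero column for an empty class. Row $\mathbf Z_i^\tau$ is the embedding of vertex $i$. We write $\mathbf W=\mathbf W^{\mathbf Y}$. The error rate of $\tau$ is
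$$\eta(\tau)=\#\{j:\tau_j\ne Y_j\}/n.$$

### Label Rules

A *label rule* is any random label vector $\hat{\mathbf Y}$ defined on the same probability space as the graph. It may use the edges, the latent variables, the true labels and extra randomness. In particular, the output of a clustering method, with its clusters renamed to match $\mathbf Y$, is a label rule.

A rule is *symmetric* if the joint law of the latent variables, $\mathbf A$ and $\hat{\mathbf Y}$ is invariant under permutations of the vertices within the true classes. Any clustering method becomes symmetric when the vertices are first shuffled at random.

## 3 Theorems

Fix $c\in(0,1)$. Except in Theorem 4, $\mathbf Y$ is deterministic and $n_k\ge cn$ for all $k$. The letters $C$ and $c'$ denote positive constants that depend only on $c$ and may change from line to line. The constants implicit in $\asymp$ also depend only on $c$.

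### Random Graph Models

The vertices carry independent latent variables $X_j$, identically distributed within each class. Given $X=(X_1,\ldots,X_n)$, the entries $\mathbf A(i,j)\in[0,1]$ for $i<j$ are independent, with a law that is a symmetric function of $(X_i,X_j)$. The matrix is symmetric with zero diagonal.

Write $p(X_i,X_j)$ and $v(X_i,X_j)$ for the conditional mean and variance of an entry. Assume $p\le\rho\le1$, so that $v\le\rho$. All parameters may vary with $n$. The three models of [1] have Bernoulli entries:

- SBM: $X_i=Y_i$ and $p=\mathbf B(Y_i,Y_j)$.
- DC-SBM: $X_i=(Y_i,\theta_i)$ with $\theta_i>0$, and $p=\theta_i\theta_j\mathbf B(Y_i,Y_j)$.
- RDPG: $p=X_i^TX_j\in(0,1]$.

Call vertex $i$ *regular* if $E(v(X_i,X_j)\mid X_i)\ge c\rho$ for all $j\ne i$. Call an SBM regular if $\mathbf B(k,l)(1-\mathbf B(k,l))\ge c\rho$ for all $k,l$.

### Asymptotic Normality

We use the following notation.

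- The degree scale is $d=n\rho$. The signal strength is
$$\lambda=\sqrt{n/\rho}\,\sup_{x,u,u'}|p(x,u)-p(x,u')|\le\sqrt d .$$
- For $j\in V_k\setminus\{i\}$, let $\mu_i[k]$ and $\sigma_{ik}^2$ be the mean and variance of $\mathbf A(i,j)$ given $X_i$. Put $\Sigma_i=Diag(\sigma_{i1}^2,\ldots,\sigma_{iK}^2)$ and $\vec n=[n_1,\ldots,n_K]$.
- Let $\mathbf P(i,j)=p(X_i,X_j)$, including the diagonal. The *adjusted mean* is $\mu_i^\tau=\mu_i+(\mathbf P\mathbf W^\tau-\mathbf P\mathbf W)_i$. Under SBM it equals $\mathbf B(Y_i,:)\mathbf Q^\tau$, where $\mathbf Q^\tau(l,k)$ is the fraction of $\{j:\tau_j=k\}$ that lies in $V_l$. It is then common to all vertices of a class.
- The standardized embeddings under the two centerings are
$$T_i^\tau[k]=\frac{\sqrt{n_k}\,(\mathbf Z_i^\tau[k]-\mu_i^\tau[k])}{\sigma_{ik}},\qquad \tilde T_i^\tau[k]=\frac{\sqrt{n_k}\,(\mathbf Z_i^\tau[k]-\mu_i[k])}{\sigma_{ik}}.$$
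- Let $\gamma$ be the standard normal law on $\mathbb R^K$. For a regular vertex, set
$$\delta_i=\sup_{\mathcal S}\big|P(T_i^{\hat{\mathbf Y}}\in\mathcal S\mid X_i)-\gamma(\mathcal S)\big|,$$
where $\mathcal S$ ranges over Borel convex sets. Set $\delta_i=0$ for other vertices, and let $\Delta=n^{-1}\sum_iE\delta_i$. Define $\tilde\delta_i$ and $\tilde\Delta$ in the same way from $\tilde T$.
- Let $\psi(t)=t^{3/4}\sqrt{\log(e/t)}$ on $[0,1]$, with $\psi(0)=0$.

**Theorem 1.** *Let $\hat{\mathbf Y}$ be any label rule, and put $\hat\eta=\eta(\hat{\mathbf Y})$ and $\varepsilon=E\hat\eta$. Then*
$$\Delta\le C\{d^{-1/2}+E\psi(\hat\eta)\}\le C\{d^{-1/2}+\psi(\varepsilon)\},$$
$$\tilde\Delta\le C\{d^{-1/2}+E\psi(\hat\eta)+E\min(1,\lambda\hat\eta)\}\le C\{d^{-1/2}+\psi(\varepsilon)+\lambda\varepsilon\}.$$
*If the rule is symmetric, the same bounds hold for $E\delta_i$ and $E\tilde\delta_i$ at every given vertex $i$.*

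Either averaging or symmetry is needed. Erasing the labels of the neighbors of one vertex in a binary graph costs an expected error rate of at most $\rho$, and it sends that vertex to the origin.

**Corollary 1.** *Take an SBM, DC-SBM or RDPG with fixed parameters and almost surely nonsingular covariances $\Sigma_i$. Multiply its edge probabilities by $\rho=\rho_n\le1$, where $n\rho\to\infty$. If $\hat{\mathbf Y}$ is symmetric and $\hat\eta\to0$ in probability, then for every given vertex*
$$\Sigma_i^{-0.5}Diag(\vec n)^{0.5}\big(\mathbf Z_i^{\hat{\mathbf Y}}-\mu_i^{\hat{\mathbf Y}}\big)\stackrel d\to\mathcal N(0,I).$$
*If also $\lambda\hat\eta\to0$ in probability, then $\mu_i^{\hat{\mathbf Y}}$ may be replaced by $\mu_i$.*

The case $\rho=1$, $\hat{\mathbf Y}=\mathbf Y$ is the theorem of [1], with one correction. For binary graphs $\sigma_{ik}^2=\mu_i[k](1-\mu_i[k])$, which agrees with the general formula in [2] but not with the DC-SBM covariance printed in [1]. For example, if all $\theta_j$ and all entries of $\mathbf B$ equal $1/2$, the variance is $7/64$, while that expression gives $1/64$.

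### Sharpness

**Theorem 2.** *Consider any regular SBM with $K\ge2$ and $d\ge1$, and any $\varepsilon\in[0,1]$. Taking suprema over symmetric rules with $\hat\eta\le\varepsilon$,*
$$\sup\Delta\asymp\min\{1,\ d^{-1/2}+\psi(\varepsilon)\},\qquad \sup\tilde\Delta\asymp\min\{1,\ d^{-1/2}+\psi(\varepsilon)+\lambda\varepsilon\}.$$

Thus normality around the adjusted mean holds for all such rules if and only if $d\to\infty$ and $\varepsilon\to0$. Normality around the ground-truth mean requires exactly one more condition, $\lambda\varepsilon\to0$. For the adjusted mean, the ground-truth rate $d^{-1/2}$ is guaranteed up to error rates of order $(d\log d)^{-2/3}$ and no further.

The exponent $3/4$ has the same origin as in Bahadur's representation of sample quantiles [9]. Changing $\varepsilon n$ labels moves each standardized point by about $\sqrt\varepsilon$, so about $n\sqrt\varepsilon$ points cross the boundary of a convex set. Inward and outward crossings nearly cancel, leaving a fluctuation of order $(n\sqrt\varepsilon)^{1/2}$. A rule can choose among $\exp\{O(n\varepsilon\log(e/\varepsilon))\}$ label vectors, and the largest of these fluctuations has order $n\psi(\varepsilon)$.

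### All Label Vectors at Once

The same argument describes the point cloud of a single graph.

**Corollary 2.** *In a regular SBM, with probability at least $1-1/n$, the following holds simultaneously for all label vectors $\tau$, all classes $y$ and all axis-parallel boxes $\mathcal S$:*
$$\Big|\frac{\#\{i\in V_y:T_i^\tau\in\mathcal S\}}{n_y}-\gamma(\mathcal S)\Big|\le C\Big\{d^{-1/2}+\psi(\eta(\tau))+\sqrt{\frac{\log n}{n}}\Big\}.$$

## 4 No Label and Vertex Clustering

### The Iterative Algorithm

The unsupervised algorithm of [1] alternates embedding and clustering:
$$\mathbf Y^{(t+1)}=\operatorname{kmeans}(\mathbf Z^{\mathbf Y^{(t)}},K).$$
We assume that each k-means step has cost at most $1/c$ times the optimum.

Call $\tau$ *informative* if all $n_k^\tau\ge cn/2$ and the smallest singular value of $\mathbf Q^\tau$ is at least $c/2$. For small enough $c$, revealing a fixed positive fraction of each class and leaving the rest unlabeled gives an informative vector. So does any sufficiently accurate preliminary clustering.

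**Theorem 3.** *Consider a regular SBM with $\lambda>0$ in which any two rows of $\mathbf B$ are at Euclidean distance at least $c\lambda\sqrt{\rho/n}$. Let $\mathbf Y^{(0)}$ be any label rule. Let $\hat{\mathbf Y}$ be the iterate at any time $t\ge1$, possibly data-dependent, with clusters renamed to minimize the error. Then*
$$\tilde\Delta\le C\big\{\lambda^{-1}+P(\mathbf Y^{(0)}\text{ is not informative})\big\}.$$

If $\mathbf B/\rho$ is a fixed matrix with distinct rows, then $\lambda$ has order $\sqrt d$. From an informative start, the algorithm therefore attains the ground-truth limit law at the ground-truth rate $d^{-1/2}$. The theorem does not cover the uniformly random start used in [1].

### The Threshold Without Labels

Now let $K=2$ and let the $Y_i$ be independent and uniform. Let $\mathbf B(1,1)=\mathbf B(2,2)=\rho$ and $\mathbf B(1,2)=q$, where $c\rho\le q<\rho\le1-c$. Then $\lambda=(\rho-q)\sqrt{n/\rho}$.

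A rule is *label-free* if it is computed from $\mathbf A$ and independent randomness, after which the two class names may be swapped with knowledge of $\mathbf Y$. We compute $\tilde\Delta$ conditionally on $\mathbf Y$, counting all vertices as regular, and set it to $1$ if a class has fewer than two vertices.

**Theorem 4.** *Suppose $d\to\infty$ and $\liminf\lambda>0$. There is a label-free rule with $E\tilde\Delta\to0$ if and only if $\lambda\to\infty$. In that case a polynomial-time rule attains $E\tilde\Delta\le C/\lambda$.*

Exact recovery of the labels requires $\lambda^2$ to be at least of order $\log n$ [8]. The ground-truth limit law is therefore attainable far below exact recovery. When $\lambda$ stays bounded away from zero and infinity, no label-free method attains it, even if the communities are detectable.

## 5 Conclusion

The encoder embedding stays asymptotically normal when it is built from any labels with vanishing error rate, however they were obtained, provided the degrees diverge. We found the worst-case order of the approximation error and, for two symmetric blocks, the threshold for attaining the ground-truth limit without labels. The results concern the adjacency embedding with a bounded number of classes. The Laplacian version and a growing number of classes are not treated here.

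# APPENDIX

## 6 Proofs

When $d$ is below a constant, the upper bounds are trivial and Theorem 2 follows from part (i) of its proof. We therefore assume that $d$ is large. In particular $n_k\ge cd\ge2$. Let $\Phi$ be the standard normal distribution function. Three facts are used throughout.

- **(F1)** Suppose a sum of independent variables has variance $s^2$, and each summand is within $a$ of its mean. Then its Kolmogorov distance to the normal law with the same mean and variance is at most $a/s$. This is the Berry–Esseen theorem.
- **(F2)** The Kolmogorov distance between $\mathcal N(m,s^2)$ and $\mathcal N(m',s'^2)$ is at most $|m-m'|/s+|\log(s'/s)|$. This follows from $\Phi'(t)\le1$ and $|t\Phi'(t)|\le1$.
- **(F3)** If two random vectors each have independent coordinates, their probabilities of a convex set differ by at most twice the sum of the coordinatewise Kolmogorov distances. To see this, replace one coordinate at a time and note that sections of a convex set are intervals.

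### 6.1 Three Lemmas

Call vertex $i$ *good* if it is regular and
$$\sum_{j\in V_k\setminus\{i\}}v(X_i,X_j)\ge c^2d/4\quad\text{for all }k.$$
For a regular vertex, given $X_i$, this sum has mean at least $c^2d/2$ and variance at most $n\rho^2$. Chebyshev's inequality gives
$$P(i\text{ is regular but not good})\le C/n.\tag{1}$$
In a regular SBM every vertex is good. In the rest of this subsection, all probabilities and expectations are conditional on $X$.

**Lemma 1.** *Fix a good vertex $i$, a Borel convex set $\mathcal S$, and a deterministic $\tau$ with error rate $\eta$. Put $I=1\{T_i^\tau\in\mathcal S\}-1\{T_i^{\mathbf Y}\in\mathcal S\}$. Then*
$$|EI|\le C(d^{-1/2}+\eta),\qquad EI^2\le C(d^{-1/2}+\sqrt\eta).$$
*With $\tilde T_i^\tau$ in place of $T_i^\tau$, both bounds hold after adding $C\min(1,\lambda\eta)$.*

*Proof.* Since $|I|\le1$, we may assume $\eta\le c^2/8$. Let $\xi_j=(\mathbf A(i,j)-E\mathbf A(i,j))/\sqrt d$. These variables are independent and centered, with $|\xi_j|\le d^{-1/2}$ and $E\xi_j^2\le1/n$. Put $S_k^\tau=\sum_{j:\tau_j=k}\xi_j$. Then
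$$\mathbf Z_i^\tau[k]-\mu_i^\tau[k]=\frac{\sqrt d}{n_k^\tau}S_k^\tau-\mathbf P(i,i)\mathbf W^\tau(i,k)+(\mathbf P\mathbf W)(i,k)-\mu_i[k].$$
Hence one nonrandom affine bijection sends $S^{\mathbf Y}$ to $T_i^{\mathbf Y}$ and $R$ to $T_i^\tau$, where
$$R_k=a_kS_k^\tau+b_k,\qquad a_k=\frac{n_k}{n_k^\tau},\qquad b_k=\frac{n_k}{\sqrt d}\,\mathbf P(i,i)(\mathbf W-\mathbf W^\tau)(i,k).$$
Replacing $\mathcal S$ by its preimage, we may compare $R$ with $S^{\mathbf Y}$. Since $|n_k^\tau-n_k|\le\eta n\le n_k/8$, we have $a_k\le2$, $|\log a_k|\le C\eta$ and $|b_k|\le2d^{-1/2}$.

For $\tilde T$, the number $b_k$ has the extra term $n_kd^{-1/2}(\mathbf P\mathbf W^\tau-\mathbf P\mathbf W)(i,k)$. The $k$th columns of $\mathbf W^\tau$ and $\mathbf W$ are probability vectors at total variation distance at most $\eta n/n_k$. The entries in row $i$ of $\mathbf P$ differ by at most $\lambda\sqrt{\rho/n}$. So the extra term has absolute value at most $\lambda\eta$. It remains to prove both bounds with $C\max_k|b_k|$ added.

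*The mean.* We have $Var(S_k^{\mathbf Y})\ge c^2/4$ and $|Var(S_k^\tau)-Var(S_k^{\mathbf Y})|\le\eta$. By (F1) and (F2), the Kolmogorov distance between $R_k$ and $S_k^{\mathbf Y}$ is at most $C(d^{-1/2}+\eta+|b_k|)$. Each of the two vectors has independent coordinates, so (F3) gives the first bound.

*The second moment.* Let $U_k=\sum_{j:\tau_j=Y_j=k}\xi_j$, which has variance at least $c^2/8$. Write
$$S_k^{\mathbf Y}=U_k+\alpha_k,\qquad R_k=a_kU_k+\beta_k.$$
The variables $\alpha_k,\beta_k$ involve only the $\xi_j$ with $\tau_j\ne Y_j$. Thus $E|\alpha_k|\le\sqrt\eta$ and $E|\beta_k|\le2\sqrt\eta+|b_k|$.

Turn $S^{\mathbf Y}$ into $R$ one coordinate at a time. If $I\ne0$, membership in $\mathcal S$ changes at some step $k$. Fix $k$ and condition on all $\xi_j$ that do not occur in $U_k$. The relevant section of $\mathcal S$ is now a fixed interval. Membership can change only if, for one of its finite endpoints $t$, the variable $U_k$ lies in the closed interval between $t-\alpha_k$ and $(t-\beta_k)/a_k$.

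Let $G\sim\mathcal N(0,Var(U_k))$. By (F1) and (F2), the conditional probability of this event is at most
$$Cd^{-1/2}+\big|P(G+\alpha_k\le t)-P(a_kG+\beta_k\le t)\big|\le C(d^{-1/2}+|\alpha_k-\beta_k|+\eta).$$
Take expectations, and sum over the two endpoints and over $k$. ∎

The rows of $\mathbf A$ are dependent, but each edge belongs to only two rows. The next lemma is a Bernstein form of the tail bound for such families [11].

**Lemma 2.** *Let $f_i$ be a function of row $i$ of $\mathbf A$, with $|f_i|\le1$ and $\sum_iEf_i^2\le V$. For $u>0$,*
$$P\Big(\Big|\sum_i(f_i-Ef_i)\Big|>3\sqrt{Vu}+4u\Big)\le2e^{-u}.$$

*Proof.* Suppose $g_i\ge0$ are functions of independent variables, and each variable enters at most two of them. Finner's inequality [10] states that $E\prod_ig_i\le\prod_i(Eg_i^2)^{1/2}$.

Apply it to $g_i=e^{t(f_i-Ef_i)}$ with $|t|\le1/4$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $Ee^{t\sum_i(f_i-Ef_i)}\le e^{2t^2V}$. Markov's inequality with $|t|=\min(1/4,\sqrt{u/V})$ finishes the proof. ∎

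**Lemma 3.** *Let the Borel convex sets $\mathcal S_i$ and the weights $\omega_i\in[-1,1]$ depend only on $X$. Define*
$$D(\tau)=\frac1n\sum_{i\text{ good}}\omega_i\big(1\{T_i^\tau\in\mathcal S_i\}-1\{T_i^{\mathbf Y}\in\mathcal S_i\}\big).$$
*For $u>0$, with probability at least $1-2e^{-u}$, every $\tau$ satisfies*
$$|D(\tau)|\le C\big\{d^{-1/2}+\psi(\eta(\tau))+\sqrt{u/n}\big\}.$$
*For $\tilde T$, the same holds after adding $C\min(1,\lambda\eta(\tau))$.*

*Proof.* We may assume $u\le n$, and $D(\mathbf Y)=0$. There are at most $(eKn/m)^m$ label vectors with $m\ge1$ errors. Apply Lemma 2 to each of them with
$$u_m=u+m+m\log(eKn/m).$$
The total failure probability is at most $\sum_{m\ge1}2e^{-u-m}\le2e^{-u}$.

Write $\eta=m/n$ and $\ell=u_m/n\le u/n+C\eta\log(e/\eta)$. Let $r=d^{-1/2}$ for $T$, and $r=d^{-1/2}+\min(1,\lambda\eta)$ for $\tilde T$. Outside the failure event, Lemma 1 gives
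$$|D(\tau)|\le C\Big\{r+\eta+\sqrt{(r+\sqrt\eta)\ell}+\ell\Big\}\le C\big\{r+\eta+\eta^{1/4}\sqrt\ell+\ell\big\}.$$
Each of $\eta$, $\eta^{1/4}\sqrt\ell$ and $\ell$ is at most $C\psi(\eta)+\sqrt{u/n}$. ∎

### 6.2 Proof of Theorem 1

We first treat the true labels. Condition only on $X_i$, for a regular vertex $i$. The off-diagonal entries of row $i$ are then independent, and those in class $k$ have mean $\mu_i[k]$ and variance $\sigma_{ik}^2\in[c\rho,\rho]$. Allowing for the zero diagonal, $T_i^{\mathbf Y}[k]$ has mean $O(n^{-1/2})$ and variance $1+O(1/n)$. By (F1)–(F3),
$$\sup_{\mathcal S}\big|P(T_i^{\mathbf Y}\in\mathcal S\mid X_i)-\gamma(\mathcal S)\big|\le Cd^{-1/2}.\tag{2}$$

The boundary of a convex set has Gaussian measure zero. By truncation and inner and outer approximation, the supremum defining $\delta_i$ may therefore be restricted to polytopes with rational vertices. This family is countable. So we can choose a set $\mathcal S_i$ and a sign $\omega_i$, measurably in $X_i$, such that
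$$\delta_i\le\omega_i\big\{P(T_i^{\hat{\mathbf Y}}\in\mathcal S_i\mid X_i)-\gamma(\mathcal S_i)\big\}+1/n.$$
Put $\omega_i=0$ for vertices that are not regular. Take expectations, add and subtract $1\{T_i^{\mathbf Y}\in\mathcal S_i\}$, and use (1) and (2). This gives
$$\Delta\le Cd^{-1/2}+E|D(\hat{\mathbf Y})|.$$

Integrating the tail bound of Lemma 3 yields
$$E\max_\tau\Big(|D(\tau)|-C\{d^{-1/2}+\psi(\eta(\tau))\}\Big)_+\le Cn^{-1/2}\le Cd^{-1/2}.$$
The maximum includes $\tau=\hat{\mathbf Y}$, whatever its dependence on the graph. This proves the first bound on $\Delta$. Since $\tilde T_i^{\mathbf Y}=T_i^{\mathbf Y}$, the same argument proves the first bound on $\tilde\Delta$.

The function $\psi$ is the geometric mean of $\sqrt t$ and $t\log(e/t)$, which are increasing and concave on $[0,1]$. Hence $\psi$ is increasing and concave, and $E\psi(\hat\eta)\le\psi(\varepsilon)$. Finally, for a symmetric rule $E\delta_i$ is constant on each class, so $E\delta_i\le\Delta/c$. The same holds for $\tilde\delta_i$. ∎

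### 6.3 Proofs of Corollaries 1 and 2

*Corollary 1.* Let $p_0$ be the edge probability before scaling. In each of the three models, given $X_i$ and the class of $j$, the variable $p_0(X_i,X_j)$ is either always zero or always positive. Nonsingularity therefore implies $E(p_0(1-p_0)\mid X_i)>0$ almost surely, for each class.

Since $v\ge\rho p_0(1-p_0)$, the probability that $i$ is not regular tends to zero as $c\downarrow0$, uniformly in $n$. For each fixed $c$, Theorem 1 and bounded convergence give $E\delta_i\to0$. Under the additional assumption they also give $E\tilde\delta_i\to0$. Let $c\downarrow0$. ∎

*Corollary 2.* Consider the at most $n^C$ boxes whose sides have endpoints in $\{\Phi^{-1}(j/n):0\le j\le n\}$. For each such box and each class $y$, apply Lemma 3 with $\omega_i=1\{i\in V_y\}$. Also apply Lemma 2 and (2) to $f_i=\omega_i1\{T_i^{\mathbf Y}\in\mathcal S\}$. With $u=C\log n$, a union bound proves the claim for these boxes. Every box lies between two of them whose Gaussian measures differ by at most $4K/n$. ∎

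### 6.4 Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds it suffices to attain each term separately.

**(i. The term $d^{-1/2}$.)** Use the true labels. The variable $n_1\mathbf Z_i^{\mathbf Y}[1]$ is integer-valued with variance at most $d$. By Chebyshev's inequality it puts mass at least $3/4$ on at most $5\sqrt d$ integers. So $T_i^{\mathbf Y}$ puts mass at least $3/(20\sqrt d)$ on a hyperplane, which is a convex set of Gaussian measure zero.

**(ii. The term $\psi(\varepsilon)$.)** Let $\varepsilon_0$ be a small constant and $\Lambda\ge1$ a large one. We may assume $\varepsilon\le\varepsilon_0$, since a rule allowed at $\varepsilon_0$ is allowed at larger values. By (i) we may also assume $\psi(\varepsilon)\ge\Lambda d^{-1/2}$. For small $\varepsilon_0$ this implies
$$n\ge d\ge\varepsilon^{-5/4}.\tag{3}$$
The constants below do not depend on $\Lambda$.

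We construct two rules with the same confusion matrix. In one of them, the vertices near a threshold vote on which labels to change. This is similar in spirit to the majority algorithm of Kim and Roche [12].

*The two rules.* Set
$$m=\lfloor\varepsilon n\rfloor,\qquad g=\lfloor n_2/(2m)\rfloor\asymp1/\varepsilon,\qquad b=\mathbf B(2,2),\qquad w=\sqrt{mb(1-b)}\asymp\sqrt{\varepsilon d}.$$
Choose uniformly at random $m$ disjoint groups of size $g$ in $V_2$. Let $V'$ be the rest of $V_2$, so that $|V'|\ge n_2/2$. For $i\in V_2$, let $N_i$ count the neighbors of $i$ in $V_1$, and define
$$H=\{i\in V':|N_i-EN_i|\le w\},\qquad h=|H|.$$

Both rules select one vertex from each group and relabel it as class 1. Rule 0 selects uniformly. Rule 1 selects a vertex with the most neighbors in $H$, breaking ties uniformly. Both rules are symmetric and have error rate at most $\varepsilon$.

Let $M_i$ count the neighbors of $i$ among the selected vertices. For $i\in V_2$, the coordinate $T_i^{\hat{\mathbf Y}}[1]$ is the same nonrandom increasing affine function of $N_i+M_i$ under both rules. The same is true of $\tilde T_i^{\hat{\mathbf Y}}[1]$. It therefore suffices to prove
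$$P_1(\mathcal E_i)-P_0(\mathcal E_i)\ge c'\psi(\varepsilon),\qquad \mathcal E_i=\{N_i+M_i>EN_i+mb\},\tag{4}$$
where the subscript names the rule. Indeed, under one of the two rules, the probability of this half-space then differs from its Gaussian measure by at least $c'\psi(\varepsilon)/2$ for every $i\in V_2$.

*Conditional laws.* Condition on the groups and on all $N_j$. This fixes $H$ and reveals no edge inside $V_2$.

If $i\in V_2\setminus H$, the edges from $i$ to the groups play no part in the selection. Under either rule the selected vertices are independent and uniform in their groups. Hence $M_i$ has the same law under both rules.

If $i\in H$, then $M_i\sim Bin(m,b)$ under Rule 0. Under Rule 1 the groups are independent and the vertices of $H$ are exchangeable. Thus $M_i\sim Bin(m,b')$, where
$$hb'=E\max(L_1,\ldots,L_g),\qquad L_j\stackrel{i.i.d.}\sim Bin(h,b).$$
In particular $b'\ge b$. So the conditional difference in (4) is always nonnegative.

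*The size of $H$.* The $N_i$ are independent with variance of order $d$. By (F1) and (3),
$$P(|N_i-EN_i|\le w)\asymp\sqrt\varepsilon .$$
Given $i\in H$, the variable $h-1$ is binomial with mean of order $n\sqrt\varepsilon\ge\varepsilon^{-3/4}$. By Chebyshev's inequality it is within a factor of two of its mean with probability at least $1/2$. Hence the event
$$i\in H\quad\text{and}\quad h\asymp n\sqrt\varepsilon\tag{5}$$
has probability at least $c'\sqrt\varepsilon$.

*The gain on (5).* Put $s^2=hb(1-b)\asymp d\sqrt\varepsilon$ and $x=\frac12\sqrt{\log(1/\varepsilon)}$. By (F1) and (3), for small $\varepsilon_0$,
$$P(L_1\ge hb+xs)\ge c'\varepsilon^{1/8}/x-C\varepsilon^{3/8}\ge\varepsilon^{1/4}.$$
Since $g\asymp1/\varepsilon$, we have $\max_jL_j\ge hb+xs$ with probability at least $1/2$. The negative part of $\max_jL_j-hb$ has mean at most $E|L_1-hb|\le s$. Therefore $h(b'-b)\ge xs/2-s\ge xs/4$, and
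$$\frac{m(b'-b)}w\ge\frac x4\sqrt{\frac mh}\ge\vartheta:=c'\varepsilon^{1/4}\sqrt{\log(1/\varepsilon)}.$$
Here $\vartheta\asymp\psi(\varepsilon)/\sqrt\varepsilon$, and $\vartheta\le1$ for small $\varepsilon_0$.

Let $b''=b+\vartheta w/m\le b'$. The law $Bin(m,b'')$ has mean $mb+\vartheta w$ and variance $w^2+O(w)$, and $w$ is large by (3). Since $i\in H$, the event $\mathcal E_i$ reads $M_i>mb+zw$ for some $|z|\le1$. By stochastic monotonicity, (F1) and (F2), the conditional difference in (4) is at least
$$\Phi(z)-\Phi(z-\vartheta)-C/w\ge\Phi'(2)\vartheta-C/w.$$
Also $1/w\le C(\varepsilon d)^{-1/2}\le C\vartheta/\Lambda$. For large $\Lambda$ the difference is thus at least $c'\vartheta$. Multiplying by the probability of (5) proves (4).

**(iii. The term $\lambda\varepsilon$.)** Assume $\lambda>0$, and choose $y,k,l$ with $|\mathbf B(y,l)-\mathbf B(y,k)|=\lambda\sqrt{\rho/n}$. Put $m=\lfloor c\varepsilon n\rfloor$. If $m=0$, then $\lambda\varepsilon\le d^{-1/2}/c$ and (i) suffices.

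Otherwise relabel $m$ uniformly chosen vertices of class $l$ as class $k$. Let $i\in V_y$. Given the chosen set, $\tilde T_i^{\hat{\mathbf Y}}[k]$ has variance of order one and mean
$$\frac{\sqrt{n_k}}{\sigma_{ik}}\cdot\frac m{n_k+m}\big(\mathbf B(y,l)-\mathbf B(y,k)\big)+O(n^{-1/2}).$$
The first term is nonrandom and has absolute value of order $\lambda\varepsilon$. By (F1) and (F2),
$$\big|P(\tilde T_i^{\hat{\mathbf Y}}[k]\le0)-1/2\big|\ge c'\min(1,\lambda\varepsilon)-Cd^{-1/2}.$$
Together with (i), this gives $\sup\tilde\Delta\ge c'\min(1,\lambda\varepsilon)$. ∎

### 6.5 Proof of Theorem 3

We may assume $\lambda\ge1$. For a matrix $\mathbf G$, let $\|\mathbf G\|_{\infty\to2}=\max_{\|x\|_\infty\le1}\|\mathbf Gx\|_2$. We first show that
$$E\|\mathbf A-\mathbf P\|_{\infty\to2}^2\le Cn^2\rho.\tag{6}$$
The diagonal of $\mathbf A-\mathbf P$ has norm at most $\rho\sqrt n$. Let $\mathbf G$ be its strictly upper or strictly lower triangular part. The columns $G_j$ are independent, and
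$$\|\mathbf G\|_{\infty\to2}=\sup_{\|z\|_2\le1}\sum_j|\langle z,G_j\rangle|,\qquad E|\langle z,G_j\rangle|\le\sqrt\rho.$$
Let $r_j$ be independent random signs. Symmetrization and the contraction principle [13, Theorem 4.12] each cost a factor of two, and give
$$\Big\|\sup_{\|z\|_2\le1}\Big|\sum_j\big(|\langle z,G_j\rangle|-E|\langle z,G_j\rangle|\big)\Big|\Big\|_{L^2}\le4\Big(E\Big\|\sum_jr_jG_j\Big\|_2^2\Big)^{1/2}\le4n\sqrt\rho.$$
This proves (6).

The next step is the k-means argument of Lei and Rinaldo [14]. Let $\tau$ be informative. The matrix $\mathbf M=\mathbf P\mathbf W^\tau$ has the $K$ distinct rows $\mathbf B(y,:)\mathbf Q^\tau$, at mutual distance at least $s=\frac12c^2\lambda\sqrt{\rho/n}$. Let row $i$ of $\hat{\mathbf M}$ be the k-means center assigned to vertex $i$. Approximate optimality gives
$$\|\hat{\mathbf M}-\mathbf M\|_F^2\le C\|\mathbf Z^\tau-\mathbf M\|_F^2\le Cn^{-2}\|\mathbf A-\mathbf P\|_{\infty\to2}^2.$$
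So the fraction of vertices with $\|\hat{\mathbf M}_i-\mathbf M_i\|_2\ge s/2$ is at most
$$\zeta=\frac{C\|\mathbf A-\mathbf P\|_{\infty\to2}^2}{n^2\rho\lambda^2}.$$
This variable does not depend on $\tau$, and $E\zeta\le C\lambda^{-2}$ by (6).

If $\zeta<c$, each of the $K$ disjoint open balls of radius $s/2$ around the rows of $\mathbf M$ contains a center, and hence exactly one. After renaming, the new labels then have error at most $\zeta$.

Choose a constant $\eta_0<c$ so small that every label vector with error at most $\eta_0$ is informative. Renaming does not affect informativeness. By induction, if $\mathbf Y^{(0)}$ is informative and $\zeta\le\eta_0$, every later iterate has error at most $\zeta$ after renaming.

By Markov's inequality, $P(\zeta>\eta_0)\le C\lambda^{-2}$. Since $\psi(t)\le C\sqrt t$, Theorem 1 gives
$$\tilde\Delta\le C\big\{d^{-1/2}+E\sqrt\zeta+\lambda E\zeta+\lambda^{-2}+P(\mathbf Y^{(0)}\text{ is not informative})\big\}.$$
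Each of the first four terms is at most $C/\lambda$. ∎

### 6.6 Proof of Theorem 4

**(i. Sufficiency.)** We use the following case of [6, Theorem 3], together with the eigenvalue bound of [6, Proposition 1]. Suppose both classes have at least $n/3$ vertices and $\lambda$ exceeds a constant. Then trimmed spectral clustering, which runs in polynomial time, has error rate at most $C\lambda^{-2}$ after renaming, with probability at least $1-1/n$.

The condition on class sizes fails with exponentially small probability. Apply Theorem 1 conditionally on $\mathbf Y$, with $\min(c^2,1/3)$ in place of $c$. Since $\psi(t)\le C\sqrt t$ and $d^{-1/2}\le1/\lambda$, we obtain $E\tilde\Delta\le C/\lambda$.

**(ii. Necessity.)** Code classes 1 and 2 as $y_i=1$ and $y_i=-1$. With $G\sim\mathcal N(0,1)$, define
$$\bar\rho=\frac{\rho+q}2,\qquad \kappa_n=\frac{n(\rho-q)^2}{4\bar\rho(1-\bar\rho)}\asymp\lambda^2,\qquad \Gamma(t)=E\tanh^2(t+\sqrt t\,G).$$
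Deshpande, Abbe and Montanari [15, Theorem 1.4] prove the following. If $\kappa_n\to\kappa\in(0,\infty)$ and $n\bar\rho(1-\bar\rho)\to\infty$, then
$$\min_{\hat{\mathbf M}}\,n^{-2}E\|yy^T-\hat{\mathbf M}(\mathbf A)\|_F^2\to1-(t_*/\kappa)^2,\tag{7}$$
where $t_*$ is the largest nonnegative solution of $t=\kappa\Gamma(t)$. Independent randomization cannot lower this minimum.

The function $\Gamma$ is increasing and strictly concave [15, Section 3.2], so it is strictly increasing. Since $\Gamma<1$, we have $t_*<\kappa$. Therefore
$$t_*/\kappa=\Gamma(t_*)<\Gamma(\kappa).\tag{8}$$

Suppose that $\lambda\not\to\infty$ and that a label-free rule has $E\tilde\Delta\to0$. Pass to a subsequence along which $\kappa_n\to\kappa\in(0,\infty)$. Then $\rho-q=o(\rho)$, so $\sigma_{ik}^2/(\bar\rho(1-\bar\rho))\to1$. Put
$$U_i=\frac{\sqrt n\,\big(\mathbf Z_i^{\hat{\mathbf Y}}[1]-\mathbf Z_i^{\hat{\mathbf Y}}[2]\big)}{2\sqrt{\bar\rho(1-\bar\rho)}},\qquad f_i=\tanh(\sqrt\kappa\,U_i).$$
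The event $|n_1-n/2|\le n^{2/3}$ has probability tending to one. On it,
$$U_i=\sqrt{\kappa_n}\,y_i+\frac{1+o(1)}{\sqrt2}\,\tilde T_i^{\hat{\mathbf Y}}[1]-\frac{1+o(1)}{\sqrt2}\,\tilde T_i^{\hat{\mathbf Y}}[2],$$
where the $o(1)$ terms are uniform and depend only on $i$ and $\mathbf Y$.

Apply $E\tilde\Delta\to0$ to half-spaces. For an independent uniform vertex $J$, the pair $(y_J,U_J)$ converges in law to $(y_0,\sqrt\kappa\,y_0+G)$, where $y_0$ is a uniform sign independent of $G$. In this limit, $\tanh(\sqrt\kappa\,U)$ is the conditional mean of $y_0$ given the second coordinate $U$. It follows that
$$E\langle f,y\rangle/n\to\Gamma(\kappa),\qquad E\|f\|_2^2/n\to\Gamma(\kappa).$$

Let $z=f/\|f\|_2$, with $z=0$ if $f=0$. The Cauchy–Schwarz inequality gives $(E\langle f,y\rangle)^2\le E\|f\|_2^2\,E\langle z,y\rangle^2$. Hence $\liminf E\langle z,y\rangle^2/n\ge\Gamma(\kappa)$.

Swapping the class names only changes the sign of $z$. So $\hat{\mathbf M}=n\Gamma(\kappa)zz^T$ is a function of $\mathbf A$ and independent randomness. Its risk satisfies
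$$n^{-2}E\|yy^T-\hat{\mathbf M}\|_F^2\le1-2\Gamma(\kappa)\frac{E\langle z,y\rangle^2}n+\Gamma(\kappa)^2\le1-\Gamma(\kappa)^2+o(1).$$
By (8), this contradicts (7). ∎
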